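# Recognising Balls of Strings from Bounded Resources: The Edit Distance in Almost Logarithmic Depth and Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** How small can a deterministic machine be if it must recognise a ball of strings? Once the machine may reread its input, this is a question about the memory needed to compute the edit distance, for which the classical bound is $O(\log^2 n)$. We show that the exact edit distance between strings of length at most $n$ is computed by uniform fan-in-two circuits of polynomial size and depth $\log n\cdot 2^{O(\sqrt{\log\log n})}$. It is therefore computable in deterministic space $(\log n)^{1+o(1)}$, though our algorithm for that space bound does not run in polynomial time. The same bounds hold for shortest paths in layered planar graphs, given with their layering, whose weights are polynomially bounded nonnegative integers. As a consequence, a ball whose centre has length at most $n$, and whose radius is at most the length of its centre, is recognised by a two-way deterministic automaton and by a Boolean formula of size $n^{(\log n)^{o(1)}}$.

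## 1 Introduction

Two classes of languages can be compared by asking in which paradigms each is learnable, or by translating the grammars of one into grammars of the other. De la Higuera, Janodet and Tantini [1] took the first approach for deterministic finite automata (DFA) and for balls of strings under the edit distance [2]. They also pointed to the second: if balls had small DFA, then results on automata would carry over to balls. They conjectured that the minimal DFA of a ball can be exponentially large. The streaming lower bounds of Li and Zheng [3], proved for growing alphabets, support this conjecture.

However, transferring a prediction algorithm does not require a DFA for the ball itself. In the reductions of Pitt and Warmuth [4], an example may first be transformed, for instance repeated many times. The size of the DFA is then governed by the deterministic *space* needed to test membership. Likewise, the size of a Boolean formula is governed by the circuit *depth* of the test. So the question becomes how much space and depth the edit distance requires.

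The dynamic programme of [5] looks for a shortest path in a grid. Savitch's method [6] and repeated squaring thus give space and depth $O(\log^2 n)$, as they would for any graph. These are the best published bounds that we know of. Parallel algorithms such as [7] exploit the structure of the grid, but their time is measured on machines whose steps are more powerful than gates of fan-in two. Other work insists on polynomial time, and obtains either approximations in polylogarithmic space [8] or exact answers in space $n/2^{\Theta(\sqrt{\log n})}$, ordinary [9] or catalytic [10]. The related question of whether reachability in layered grids can be decided in logarithmic space is left open in [11]. From below, the edit distance can simulate branching programs of bounded width, and hence formulas [12].

In this paper, we lower the exponent from $2$ to $1+o(1)$, for both depth and space. No exponent below $1$ is possible, since testing the equality of two strings already requires depth and space $\Omega(\log n)$. Good balls thereby reduce to DFA and to formulas of size $n^{(\log n)^{o(1)}}$, instead of $n^{O(\log n)}$.

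Several ingredients are borrowed. The Monge property of alignment graphs is used in [7], and viewing a Monge matrix as a distribution of mass is central to Tiskin's work [13]. Successive refinement with potentials comes from scaling algorithms [14]. Reducing a problem to few layers of much smaller copies of itself is the strong self-reducibility studied by Allender and Koucký [15]. Our contribution is such a reduction for products of Monge matrices. Length and precision are improved together, so that their costs add instead of multiplying. The obstacle is that many paths may be nearly optimal. We show that they can be replaced by a small kernel unless many well-separated subproblems are still unsolved, and that such families shrink geometrically.

Section 2 fixes the definitions, and Section 3 states the main theorem and the reduction. Sections 4 and 5 prove that the reduction is correct and converges quickly. Section 6 returns to the balls, and Section 7 concludes.

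## 2 Definitions

The *edit distance* $d(w,w')$ is the least number of insertions, deletions and substitutions that turn $w$ into $w'$. The *ball* $B_r(o)$ is $\{w\in\Sigma^\star : d(o,w)\le r\}$. Following [1], it is *good* if $r\le|o|$.

Logarithms are in base 2. Circuits are Boolean with fan-in two, and *uniform* means constructible in logarithmic space. Arithmetic on $O(\log n)$-bit numbers, and sums and minima of $n^{O(1)}$ such numbers, have uniform circuits of polynomial size and depth $O(\log n)$. A uniform circuit of depth $S\ge\log n$ can be evaluated in deterministic space $O(S)$ [16].

A matrix $A$ is *Monge* if
$$A(u,v)+A(u',v')\le A(u,v')+A(u',v)\qquad\text{whenever } u\le u',\ v\le v'.$$

**Definition 1 (Monge chain).** *A* chain of size $n$ *is a sequence $A_1,\dots,A_n$ of $n\times n$ Monge matrices with entries in $\{0,\dots,n\}$. It has layers $0,\dots,n$, each consisting of $n$ ordered vertices. A path $P$ chooses a vertex $P_t$ in each layer and costs $\sum_t A_t(P_{t-1},P_t)$. The* value *of the chain is the least cost of a path.*

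Shorter or narrower chains are brought to this format by repeating the last vertex of a layer and by appending zero matrices. We write $D(u,v)$ for the least cost from a vertex $u$ to a vertex $v$ of a later layer, and set $D(u,u)=0$. Each $D(u,v)$ is itself the value of a chain. We write $P\wedge Q$ and $P\vee Q$ for the coordinatewise minimum and maximum.

The following fact is standard.

**Lemma 1 (Uncrossing).** *Along any sequence of Monge matrices,*
$$\mathrm{cost}(P\wedge Q)+\mathrm{cost}(P\vee Q)\le \mathrm{cost}(P)+\mathrm{cost}(Q).$$
*Hence $(\min,+)$-products of Monge matrices are Monge, and so is $D$ between any two layers.*

*Proof.* The inequality holds for each matrix separately. For the second claim, apply it to optimal paths from $u$ to $v'$ and from $u'$ to $v$. □

Let $p=(u,v)$ and $p'=(u',v')$ be pairs of vertices on the same two layers. We call $u$ the *row* and $v$ the *column* of $p$, and put
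$$\mu(p,p')=D(u,v')+D(u',v)-D(u,v)-D(u',v').$$
The *mass* of the rectangle spanned by $p$ and $p'$ is $|\mu(p,p')|$. It is the sum of the nonnegative masses of its unit squares, so it is additive and monotone under inclusion. If $\mu(p,p')>0$, then one of the two pairs is strictly smaller than the other in both coordinates. The pairs *cross* if $u\le u'$ and $v\ge v'$, or conversely.

**Definition 2 (Ladder).** *For $\sigma>0$, a* $\sigma$-ladder *is a sequence of pairs on the same two layers, strictly increasing in both coordinates, in which consecutive pairs span a mass of at least $\sigma$.*

A ladder has at most $n$ elements. Every subsequence of a $\sigma$-ladder is a $\sigma$-ladder, and keeping every $L$-th element gives an $L\sigma$-ladder.

## 3 Monge chains in small depth

Our main result is the following.

**Theorem 1.** *The value of a chain of size $n$ is computed by uniform circuits of size $n^{O(1)}$ and depth $\log n\cdot2^{O(\sqrt{\log\log n})}$. It is also computable in deterministic space $\log n\cdot2^{O(\sqrt{\log\log n})}$.*

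It rests on a self-reduction in which all the constants are absolute.

**Theorem 2.** *There is an integer constant $\gamma$ with the following property. Let $n$ and $k$ be powers of two with $\max(64,1+\log n)\le k\le n$, and let $h=\lceil\log n/\log k\rceil$. The value of a chain of size $n$ is computed by a uniform circuit of size $n^{O(1)}$ and depth $O(h\log n)$, using oracle gates for the value of chains of size $k^\gamma$. Every path of the circuit meets $O(h)$ oracle gates.*

*Proof of Theorem 1.* By padding, assume that $n=2^b$. For $b$ above a suitable constant, take $g=2^{\lceil\sqrt{\log b}\,\rceil}$ and $\log k=\lceil b/g\rceil$. Then $h\le g$, and the oracle gates handle chains of size $2^{b'}$ with $b'\le2\gamma b/g$. Replace these gates recursively. The resulting depth satisfies $\Delta(b)\le c_1g\,(b+\Delta(b'))$ for a constant $c_1$, so
$$\frac{\Delta(b)}{b}\le c_1g+2\gamma c_1\frac{\Delta(b')}{b'}.$$
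For large $b$ we have $\sqrt{\log b'}\le\sqrt{\log b}-\frac14$. The recursion thus has $O(\sqrt{\log b})$ levels, and $\Delta(b)/b\le2^{O(\sqrt{\log b})}$.

Since $b'\le b/2$, the total size is $2^{O(b+b/2+\cdots)}=n^{O(1)}$. A gate is named by one gate name per level of the recursion, that is, by $O(b)$ bits in all. Its connections can be computed level by level in space $O(b)$, so the circuits are uniform. The space bound follows from [16]. □

We now describe the reduction of Theorem 2.

### 3.1 Levels and precisions

Append zero matrices until there are $k^h\le n^2$ of them. Every path still costs at most $n^2$.

For $1\le i\le h$, a *block of level $i$* is an interval of layers $[ak^i,(a+1)k^i]$ with $a$ an integer. Its *checkpoints* are its $k+1$ layers whose index is a multiple of $k^{i-1}$. A *pair of level $i$* consists of two vertices on distinct checkpoints of such a block, the earlier one first. If these checkpoints are consecutive, the pair is called a *step*. A step is also a pair of level $i-1$, where the pairs of level $0$ are the entries of the input matrices.

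Let $q=(x,y)$ be a pair of level $i\ge1$. Number the checkpoints from that of $x$ to that of $y$ by $0,\dots,\ell$, where $\ell\le k$. A *route* for $q$ is a sequence $x=P_0,\dots,P_\ell=y$ with $P_t$ on checkpoint $t$. It costs $\sum_tD(P_{t-1},P_t)$, and its *slack* is its cost minus $D(x,y)$.

When working with $q$, we keep only $x$ on checkpoint $0$ and only $y$ on checkpoint $\ell$. The least slack of a route through $u$ and then $v$ is
$$s_q(u,v)=D(x,u)+D(u,v)+D(v,y)-D(x,y)\ \ge 0 .$$
We write $s_q(u)=s_q(u,u)$, and omit $q$ when it is clear. Masses may be computed from $s$ instead of $D$, because the other terms cancel. In particular,
$$\text{two crossing pairs } p,p' \text{ span a mass of at most } s(p)+s(p'). \tag{1}$$

For every integer $j$, let $\eta_j=k^{2j}$.

**Definition 3 (Solution).** *A* solution of $q$ at precision $j$ *consists of:*

1. *a number $D_j(q)$ within $\eta_j$ of $D(q)$;*
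2. *a route of slack at most $\eta_j$;*
3. *a* corridor*, that is, an interval $C_t$ on each checkpoint $t$, which contains all the vertices $u$ of that checkpoint with $s(u)\le\eta_{j+1}$, and whose two endpoints satisfy $s\le7\eta_{j+1}$.*

We maintain a table indexed by a level, a pair of that level and a precision. A pair is *solved* at precision $j$ if its entry holds a solution.

Initially, all pairs are solved at the precisions $j\ge h$. Indeed $\eta_j\ge n^2$ there, so the number $0$, any route and the full checkpoints will do. Pairs of level $0$ count as solved at every precision, with their exact values. All the other entries are empty.

### 3.2 Ready pairs

Let $M=k^{21}$, and let $c\ge 2$ be an absolute integer constant, to be fixed in Section 4. Consider a pair $q$ of level $i\ge1$ and a precision $j<h$. Throughout, we put
$$N=\eta_{j+1},\qquad \varepsilon=\eta_{j-1}=N/k^4,\qquad \zeta=\eta_{j-c}.$$

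We say that $q$ is *ready* at precision $j$ if four conditions hold. The first three are:

* **(R1)** $q$ is solved at precision $j+1$. Let $C$ be the corridor of this solution.
* **(R2)** For all $t<t'$, every pair in $C_t\times C_{t'}$ is solved at level $i$ and precision $j+1$.
* **(R3)** For all $t$, every step in $C_{t-1}\times C_t$ is solved at level $i-1$ and precision $j-c$.

The corridor $C$ contains every vertex with $s\le k^2N$. By (R2), the numbers $D_{j+1}$ give *estimates*, with error at most $4N$, of every slack $s(u,v)$ and every mass inside $C$.

For $t<t'$, let $U_{t,t'}$ be the set of pairs in $C_t\times C_{t'}$ whose estimated slack is at most $kN$ and which are **not** solved at level $i$ and precision $j-1$. For a dyadic interval of rows, consider the smallest rectangle containing the pairs of $U_{t,t'}$ in these rows. Call the interval *heavy* if this rectangle is nonempty and has estimated mass above $5N$, and *light* otherwise. The true mass is then above $N$ for a heavy interval, and at most $9N$ for a light one. The last condition is:

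* **(R4)** For all $t<t'$, the set $U_{t,t'}$ has at most $M$ heavy intervals.

**Algorithm 1: Value of a Monge chain.**

```
Data: a chain of size n, and the parameter k
initialise the table as in Section 3.1;
repeat ρ = (9c+19)h + 10 times
    for all levels i, pairs q and precisions j, in parallel do
        if q is ready and unsolved at precision j then
            solve it by Lemma 2;
    end
end
round D_{-1}(x,y) to the nearest integer, for all x in the first
    layer and y in the last, and output the least result
```

Each round reads the table left by the previous one. An entry at precision $j$ only depends on precisions from $j-c$ to $j+1$. Hence round $m$ only needs to compute the precisions $j\ge-1-c(\rho-m)$. In the analysis we may imagine that all of them are computed.

## 4 Solving a ready pair

This section establishes the following result.

**Lemma 2.** *If $q$ is ready at precision $j$, then a solution can be computed from the table by a uniform circuit of size $n^{O(1)}$ and depth $O(\log n)$, with one layer of oracle gates for chains of size $k^{O(1)}$.*

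We first find a few vertices that carry a nearly optimal route. We then turn them into a small chain.

### 4.1 Cells and passages

Fix $t<t'$. A single row is light. For each pair of $U_{t,t'}$, take the largest light dyadic interval containing its row. This interval is either the whole layer or a child of a heavy interval. By (R4), $U_{t,t'}$ is therefore covered by at most $2M+1$ rectangles, each of mass at most $9N$.

Cut each $C_t$ at both ends of every side of a covering rectangle that lies on checkpoint $t$. This splits $C_t$ into $O(kM)$ intervals, which we call *cells*. Let $I\subseteq C_t$ and $I'\subseteq C_{t'}$ be cells, with $t<t'$. We call $(I,I')$ *flat* if $I\times I'$ lies in a covering rectangle or if $I'=\{y\}$. By construction:

* if $(I,I')$ is flat, then $I\times I'$ has mass at most $9N$;
* otherwise $I\times I'$ is disjoint from $U_{t,t'}$, so each of its pairs with slack at most $(k-4)N$ is solved at precision $j-1$.

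**Definition 4 (Passage).** *A* passage *consists of a flat $(I,I')$ together with, when $t'\ge t+2$, a cell $J\subseteq C_{t'-1}$ such that $(I,J)$ is not flat. Its matrix, on $I\times I'$, is*
$$F(u,v)=\begin{cases}D(u,v)&\text{if }t'=t+1,\\ \min_{w\in J}\,\big(D(u,w)+D(w,v)\big)&\text{otherwise.}\end{cases}$$

The matrix $F$ is Monge by Lemma 1. Put
$$s_F(u,v)=D(x,u)+F(u,v)+D(v,y)-D(x,y).$$

We approximate $F$ by a matrix $\tilde F$, as follows. Use $D_{j-c}$ for the final step and $D_{j-1}$ for $(u,w)$, and minimise only over those $w$ for which $(u,w)$ is solved at precision $j-1$. An empty minimum is $+\infty$. We always have $\tilde F\ge F-2\varepsilon$. If $s_F(u,v)\le(k-4)N$, then the optimal $w$ takes part in the minimum, because $s(u,w)\le s_F(u,v)$. Thus
$$s_F(u,v)\le(k-4)N\ \Longrightarrow\ |\tilde F(u,v)-F(u,v)|\le2\varepsilon. \tag{2}$$

In that case, the *witness* of $(u,v)$ is the stored route from $u$ to the vertex $w$ that realises $\tilde F(u,v)$, followed by $v$. If $t'=t+1$, it is just $(u,v)$. The witness costs at most $\tilde F(u,v)+3\varepsilon\le F(u,v)+5\varepsilon$.

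Estimate $s_F$ by means of $\tilde F$ and $D_{j+1}$, and let $E\subseteq I\times I'$ be the set where the estimate is at most $4N$. Then $E$ contains every pair with $s_F=0$, and $s_F\le8N$ on $E$. We discard the passage if $E$ is empty. Otherwise, let $Z$ and $Z'$ be the sets of rows and columns that occur in $E$.

**Lemma 3.** *We have $s_F\le41N$ on the whole of $Z\times Z'$. In particular, (2) applies there.*

*Proof.* Let $u\in Z$ and $v\in Z'$, and choose $(u,v_1)$ and $(u_2,v)$ in $E$. Since $(I,I')$ is flat and $s\le s_F$,
$$s(u,v)+s(u_2,v_1)\le s(u,v_1)+s(u_2,v)+9N\le25N.$$
So $s(u,v)\le25N$, which settles the case $t'=t+1$.

Otherwise, for a triple $(a,w,b)$ on checkpoints $t,t'-1,t'$, put
$$f(a,w,b)=D(x,a)+D(a,w)+D(w,b)+D(b,y)-D(x,y).$$
This function is nonnegative and satisfies the inequality of Lemma 1. There is a triple $T=(u,w,v)$ with $f(T)\le25N$. There are also triples $T_1=(u,w_1,v_1)$ and $T_2=(u_2,w_2,v)$ with $w_1,w_2\in J$ and $f(T_1),f(T_2)\le8N$.

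Their coordinatewise median is
$$T^*=\big(T\wedge(T_1\vee T_2)\big)\vee(T_1\wedge T_2).$$
It has the form $(u,w^*,v)$ with $w^*$ between $w_1$ and $w_2$. As $J$ is an interval, $w^*\in J$. Therefore
$$s_F(u,v)\le f(T^*)\le f(T)+f(T_1\vee T_2)+f(T_1\wedge T_2)\le f(T)+f(T_1)+f(T_2)\le41N.\qquad□$$

Let $v^-=\min Z'$ and $v^+=\max Z'$. Partition $Z$ into *classes* according to the integer
$$\big\lfloor(\tilde F(u,v^-)-\tilde F(u,v^+))/\varepsilon\big\rfloor .$$
By Lemma 3, $F(u,v^-)-F(u,v^+)$ varies by at most $82N$ over $Z$. So there are $O(k^4)$ classes.

A *type* $\tau$ is a passage together with one of its classes $X_\tau$. We write $Z'_\tau$ and $F_\tau$ for the column set $Z'$ and the matrix of its passage. With $u_\tau=\min X_\tau$, define
$$\varphi_\tau(u)=F_\tau(u,v^-),\qquad \psi_\tau(v)=F_\tau(u_\tau,v)-F_\tau(u_\tau,v^-).$$
For $u\in X_\tau$, the function $v\mapsto F_\tau(u,v)-F_\tau(u_\tau,v)$ is monotone, because $F_\tau$ is Monge. By (2) and the definition of the classes, its values at $v^-$ and $v^+$ differ by at most $9\varepsilon$. Consequently,
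$$|F_\tau(u,v)-\varphi_\tau(u)-\psi_\tau(v)|\le9\varepsilon\qquad\text{on }X_\tau\times Z'_\tau. \tag{3}$$

### 4.2 The kernel

Whenever $\tau$ and $\tau'$ are types with $Z'_\tau\cap X_{\tau'}\ne\emptyset$, choose in this set a vertex that minimises $\psi_\tau+\varphi_{\tau'}$, computed with $\tilde F$ in place of $F$. Call it the *junction* of $\tau$ and $\tau'$. Each evaluation errs by at most $6\varepsilon$, so the junction achieves the true minimum up to $12\varepsilon$. The vertices $x$ and $y$ also count as junctions.

For every type $\tau$ and all junctions $u\in X_\tau$ and $v\in Z'_\tau$, take the witness of $(u,v)$. The *kernel* is the set of vertices of $C$ that lie on these witnesses.

The numbers of cells, passages, types and junctions are bounded by fixed powers of $k$. Hence the kernel has at most $K=k^\kappa$ vertices, where the integer $\kappa$ is absolute and does not depend on $c$. We now fix $c=\kappa+2$, which ensures that
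$$10K^2\zeta\le\varepsilon. \tag{4}$$

**Lemma 4.** *The kernel contains a route $Q$ of slack at most $35k\varepsilon$.*

*Proof.* Let $P$ be an optimal route. It lies in $C$. Put $t_0=0$, and let $t_{a+1}$ be the least $t'>t_a$ such that the cells of $P_{t_a}$ and $P_{t'}$ form a flat pair. Since $t'=\ell$ always qualifies, we reach $t_e=\ell$ for some $e\le k$.

By the minimality of $t_{a+1}$, the piece of $P$ from $t_a$ to $t_{a+1}$ follows a passage, in which $J$, if needed, is the cell of $P_{t_{a+1}-1}$. At the endpoints of the piece, $F$ equals the cost of the piece and $s_F=0$. Hence there is a type $\tau_a$ of this passage with $P_{t_a}\in X_{\tau_a}$ and $P_{t_{a+1}}\in Z'_{\tau_a}$.

Let $z_0=x$ and $z_e=y$. For $0<a<e$, let $z_a$ be the junction of $\tau_{a-1}$ and $\tau_a$. It exists because $P_{t_a}$ is a candidate. Applying (3), then the choice of the junctions, then (3) again, we get
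$$\begin{aligned}
\sum_{a<e}F_{\tau_a}(z_a,z_{a+1})
&\le\sum_{a<e}\big(\varphi_{\tau_a}(z_a)+\psi_{\tau_a}(z_{a+1})\big)+9e\varepsilon\\
&\le\sum_{a<e}\big(\varphi_{\tau_a}(P_{t_a})+\psi_{\tau_a}(P_{t_{a+1}})\big)+21e\varepsilon\\
&\le D(x,y)+30e\varepsilon .
\end{aligned}$$
Concatenating the witnesses of the pairs $(z_a,z_{a+1})$ gives a route $Q$ of slack at most $35k\varepsilon$. This is below $k^2N$, so $Q$ lies in $C$, and hence in the kernel. □

### 4.3 From the kernel to a small chain

Two obstacles remain. The approximate distances need not be Monge, and they may be large.

*Proof of Lemma 2.* Number the kernel vertices of each checkpoint $1,2,\dots$ in their order. Between two consecutive checkpoints, let $\tilde A$ be the matrix of the numbers $D_{j-c}$ supplied by (R3), rounded to multiples of $\zeta$. It is within $2\zeta$ of $D$.

*Restoring the Monge property.* Since $D$ is Monge,
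$$\delta(a,b):=\tilde A(a,b+1)+\tilde A(a+1,b)-\tilde A(a,b)-\tilde A(a+1,b+1)\ge-8\zeta .$$
Define
$$\hat A(a,b)=\tilde A(a,1)+\tilde A(1,b)-\tilde A(1,1)-\sum_{a'<a,\ b'<b}\max(0,\delta(a',b')).$$
This matrix is Monge. With $\delta$ in place of $\max(0,\delta)$, the formula would return $\tilde A$. So $|\hat A-D|\le10K^2\zeta\le\varepsilon$, by (4).

*Reducing the entries.* Let $\pi(u)$ be $D_{j+1}(x,u)$ rounded to a multiple of $\zeta$. It is within $2N$ of $D(x,u)$. Put
$$R(u,v)=\hat A(u,v)+\pi(u)-\pi(v)+5N .$$
The matrices $R$ are Monge, and their total along a route differs from that of $\hat A$ by a constant. Since
$$0\le D(x,u)+D(u,v)-D(x,v)\le s(u,v),$$
we have $R\ge0$ everywhere and $R\le10N$ on each step of $Q$.

Let $\Lambda=11kN$. Using the numbering of the kernel, put
$$R'(a,b)=\min_{a',b'}\big(\Lambda|a-a'|+R(a',b')+\Lambda|b'-b|\big).$$
This is a product of three Monge matrices, so it is Monge. It satisfies $\min(R,\Lambda)\le R'\le R$. Taking for $(a',b')$ the step of $Q$ shows that $R'\le3K\Lambda$. The matrices $R'/\zeta$ thus have nonnegative integer entries and form a chain of size $k^\gamma$, where $\gamma=3\kappa+8$.

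*Calling the oracle.* In this chain, ask in parallel for the distances from $x$ to every vertex and from every vertex to $y$. On each checkpoint, select the least vertex that lies on an optimal path. By Lemma 1, optimal paths are closed under $\wedge$, so the selected vertices form an optimal path $P^*$.

Its total for $R'$ is at most that of $Q$, hence at most $10kN<\Lambda$. So $R'=R$ along $P^*$. It follows that $P^*$ is at least as cheap as $Q$ for $R$, and hence for $\hat A$. Its slack is therefore at most $35k\varepsilon+2k\varepsilon$, and its total for $\hat A$ is within $38k\varepsilon\le\eta_j$ of $D(x,y)$. This gives items 1 and 2 of Definition 3.

*The new corridor.* The estimate of $s(u)$ involves three numbers $D_{j+1}$, so it errs by at most $3N$. On checkpoint $t$, take the smallest interval containing the vertices of $C_t$ whose estimate is at most $4N$. It contains every vertex with $s\le N$, and its endpoints satisfy $s\le7N$. This gives item 3.

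*Resources.* Only precisions with $|j|=O(h)$ are used, and $h\log k=O(\log n)$. So all numbers have $O(\log n)$ bits, and divisions by $\varepsilon$ or $\zeta$ are shifts.

Intervals, cells, passages, types, junctions and witnesses are each indexed by a bounded number of such integers. They are built in a bounded number of stages, each consisting of arithmetic operations and of minima, sums or counts over $n^{O(1)}$ items. Ties are broken by least index, the kernel is numbered by counting, and routes are copied coordinate by coordinate. Each stage therefore has uniform circuits of size $n^{O(1)}$ and depth $O(\log n)$. □

The same argument shows that readiness can be tested within these bounds, without any oracle.

## 5 Convergence

We must now show that $O(h)$ rounds suffice. We measure progress by the length of ladders of unsolved pairs. First, a failure of (R4) produces a long ladder.

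**Lemma 5.** *Suppose that (R1)–(R3) hold and that $U_{t,t'}$ has more than $M$ heavy intervals. Then $U_{t,t'}$ contains an $N$-ladder of length at least $k^{18}$.*

*Proof.* Put $\theta=3kN$. The pairs of $U=U_{t,t'}$ have slack at most $(k+4)N$. By (1), two crossing pairs of $U$ span a mass of at most $\theta$.

Dyadic intervals have at most $1+\log n\le k$ different lengths. So at least $k^{20}$ heavy intervals have the same length, and these are disjoint. Group them in order, $9k$ at a time. We obtain subsets $G_1,\dots,G_L$ of $U$, with $L=\lfloor k^{19}/9\rfloor$. Their bounding rectangles $Y_p\times[a_p,b_p]$ have increasing, disjoint row intervals, and each has mass at least $3\theta$.

For $1<p<L$, let
$$\alpha_p=\min_{p'>p}a_{p'},\qquad \beta_p=\max_{p'<p}b_{p'} .$$
With reversed intervals read as empty, the real interval $[a_p,b_p]$ is covered by $[a_p,\alpha_p]$, $[\alpha_p,\beta_p]$ and $[\beta_p,b_p]$.

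If the middle rectangle $Y_p\times[\alpha_p,\beta_p]$ is nonempty, it lies in the rectangle spanned by an earlier pair in column $\beta_p$ and a later pair in column $\alpha_p$. These pairs cross, so its mass is at most $\theta$. Hence $Y_p\times[a_p,\alpha_p]$ or $Y_p\times[\beta_p,b_p]$ has mass at least $\theta$. Call $p$ *left* in the first case and *right* in the second.

For each left $p$, choose a pair of $G_p$ in column $a_p$. If $p<p'<p''$ are left, then
$$a_p<\alpha_p\le a_{p'}<\alpha_{p'}\le a_{p''}.$$
The pairs chosen for $p$ and $p''$ are thus increasing, and they span a rectangle containing $Y_{p'}\times[a_{p'},\alpha_{p'}]$. So every second left index yields a $\theta$-ladder.

For right indices, choose pairs in the columns $b_p$ and use $b_p\le\beta_{p'}<b_{p'}\le\beta_{p''}<b_{p''}$ in the same way. One of the two ladders has length at least $(L-2)/4\ge k^{18}$. □

Next, pairs that are far apart have corridors that are far apart. This lets us concatenate ladders found in different corridors.

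**Lemma 6.** *Let $\eta=\eta_{j+2}$. Let $q=(x,y)$ and $q'=(x',y')$ be pairs of level $i$ on the same two layers, with $x<x'$, $y<y'$ and $\mu(q,q')\ge k\eta$. Let $C$ and $C'$ be corridors of solutions of $q$ and $q'$ at precision $j+1$. Then, for $t<t'$, any pair of $C_t\times C_{t'}$ followed by any pair of $C'_t\times C'_{t'}$ is an $\eta$-ladder.*

*Proof.* Let $p=(u,v)$ and $p'=(u',v')$ lie on the same two checkpoints, on routes for $q$ and $q'$ respectively. Bound $D(x,y')$ by going through $u$ and $v'$, and bound $D(x',y)$ by going through $u'$ and $v$. Adding the two bounds gives
$$\mu(q,q')\le\mu(p,p')+s_q(p)+s_{q'}(p'). \tag{5}$$

Each of $\max C_t$ and $\max C_{t'}$ lies on a route for $q$ of slack at most $7\eta$. By Lemma 1, the coordinatewise maximum of these two routes has slack at most $14\eta$. So there is a pair $p=(u,v)$ with
$$u\ge\max C_t,\qquad v\ge\max C_{t'},\qquad s_q(p)\le14\eta .$$
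Symmetrically, there is a pair $p'=(u',v')$ with $u'\le\min C'_t$, $v'\le\min C'_{t'}$ and $s_{q'}(p')\le14\eta$. By (5), $\mu(p,p')\ge(k-28)\eta\ge\eta$.

Applying (5) to $(x,v)$ and $(x',v')$ likewise gives a positive $\mu$. Since $x<x'$, this forces $v<v'$. Then $\mu(p,p')>0$ forces $u<u'$. Any two pairs as in the statement are therefore increasing, and they span a rectangle containing that of $p$ and $p'$. □

Let $\nu_m(i,j)$ be the greatest length of an $\eta_j$-ladder of pairs of level $i$ that are unsolved at precision $j$ after $m$ rounds. It is $0$ exactly when all pairs of level $i$ are solved at that precision. In particular, it is $0$ if $i=0$ or $j\ge h$.

**Lemma 7.** *For $i\ge1$ and $j<h$,*
$$\nu_{m+1}(i,j)\le k^7\,\nu_m(i,j+1)+k^7\,\nu_m(i-1,j-c)+k^{-11}\,\nu_m(i,j-1).$$

*Proof.* Take a ladder that realises $\nu_{m+1}(i,j)$, and keep every $k^5$-th element, starting with the first. At least $\nu_{m+1}(i,j)/k^5$ pairs remain, and they form a $k\eta_{j+2}$-ladder. None of them was ready after round $m$.

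We sort them by the first condition that they violate and, for (R2)–(R4), by a choice of checkpoints $t<t'$ where the violation occurs. There are fewer than $k^2$ such choices.

* Those that violate (R1) form an $\eta_{j+1}$-ladder of pairs unsolved at precision $j+1$. There are at most $\nu_m(i,j+1)$ of them.
* For those that violate (R2) at $(t,t')$, choose one offending pair in each corridor. By Lemma 6, the chosen pairs form an $\eta_{j+2}$-ladder. So there are at most $\nu_m(i,j+1)$ of them.
* In the same way, at most $\nu_m(i-1,j-c)$ violate (R3) at given checkpoints.
* For each one that violates (R4) at $(t,t')$, Lemma 5 gives an $N$-ladder of $k^{18}$ pairs in its corridor, all unsolved at precision $j-1$. By Lemma 6, these ladders concatenate into a single $N$-ladder. So there are at most $\nu_m(i,j-1)/k^{18}$ such violators.

Summing these bounds and multiplying by $k^5$ gives the claim. □

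*Proof of Theorem 2.* Put $\Phi(i,j)=(9c+9)i+9(h-j)$. We show by induction on $m$ that
$$\nu_m(i,j)\le n\,k^{\Phi(i,j)-m}.$$
This is clear if $i=0$ or $j\ge h$. Otherwise it holds for $m=0$, since ladders have at most $n$ elements and $\Phi(i,j)\ge0$.

For the inductive step, observe that
$$\Phi(i,j+1)=\Phi(i-1,j-c)=\Phi(i,j)-9,\qquad \Phi(i,j-1)=\Phi(i,j)+9 .$$
Each of the three terms in Lemma 7 is thus at most $n\,k^{\Phi(i,j)-m-2}$. As $k\ge3$, the induction goes through.

Since $n\le k^h$, taking $m=\rho=(9c+19)h+10$ gives $\nu_\rho(h,-1)\le1/k<1$. So every pair of level $h$ is solved with error at most $k^{-2}<\frac12$. Distances are integers, hence Algorithm 1 returns the exact value.

The part of the table that is actually computed has $n^{O(1)}$ entries. By Lemma 2, each of the $\rho=O(h)$ rounds takes size $n^{O(1)}$, depth $O(\log n)$ and one layer of oracle gates. □

## 6 The edit distance and the balls

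A *layered planar graph* is given with ordered layers. Each edge goes from one layer to the next, and no two edges $(a,b)$, $(a',b')$ between the same layers satisfy $a<a'$ and $b>b'$.

**Theorem 3.** *The following are computable by uniform circuits of polynomial size and depth $\log n\cdot2^{O(\sqrt{\log\log n})}$, and in deterministic space $\log n\cdot2^{O(\sqrt{\log\log n})}$:*

1. *distances in a layered planar graph with $n$ vertices and polynomially bounded nonnegative integer weights;*
2. *the edit distance, and the length of a longest common subsequence, of two strings of length at most $n$ whose letters have $O(\log n)$ bits.*

*The edit operations may have letter-dependent costs, provided that these are polynomially bounded nonnegative integers given with the input and that each position is edited at most once.*

*Proof.* (1) Let $\Lambda=n^{O(1)}$ exceed the sum of all the weights. Between consecutive layers, define
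$$A(a,b)=\min_{\text{edges }(a',b')}\big(\Lambda|a-a'|+\mathrm{weight}(a',b')+\Lambda|b'-b|\big),$$
or $A(a,b)=\Lambda$ if there is no edge between these layers.

To see that $A$ is Monge, let $a_1\le a_2$ and $b_1\le b_2$, and take edges that realise $A(a_1,b_2)$ and $A(a_2,b_1)$. One of them is at most the other in both coordinates. Use the smaller for $(a_1,b_1)$ and the larger for $(a_2,b_2)$. The total does not increase, because matching points of a line in order minimises the sum of their distances.

Paths of cost below $\Lambda$ in this chain correspond exactly to paths of the graph, with the same cost. So Theorem 1 applies.

(2) The edit distance is a shortest-path distance in the alignment grid [5]. This grid has edges from $(a,b)$ to $(a+1,b)$, $(a,b+1)$ and $(a+1,b+1)$. Put $(a,b)$ in layer $a+b$, at position $b-a$. Subdivide each diagonal edge by a vertex at the same position in the intermediate layer.

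Two edges could only cross if they left adjacent positions and both changed position. But of two adjacent vertices in a layer, one is a subdivision vertex, whose only outgoing edge keeps its position. So the graph is layered planar, and (1) applies. Finally, when substitutions cost $2$, the distance between $w$ and $w'$ is $|w|+|w'|$ minus twice the length of a longest common subsequence.

Both constructions have uniform circuits of polynomial size and depth $O(\log n)$. □

We can now translate balls into automata and formulas. Fix the alphabet $\Sigma$, and let $\#\notin\Sigma$. Write $w_{|n}$ for the string $w$ truncated to at most $2n+1$ letters.

**Theorem 4.** *There is a function $S(n)=n^{2^{O(\sqrt{\log\log n})}}=n^{(\log n)^{o(1)}}$ such that, for every good ball $B=B_r(o)$ with $|o|\le n$:*

1. *$B$ is recognised by a two-way deterministic automaton with at most $S(n)$ states;*
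2. *some DFA with at most $S(n)$ states accepts $(w_{|n}\#)^{S(n)}$ if and only if $w\in B$;*
3. *some Boolean formula of size at most $S(n)$ accepts the letter-by-letter binary encoding of $w_{|n}$, padded with $\#$ to length $2n+1$, if and only if $w\in B$.*

*Proof.* The strings of $B$ have length at most $2n$. Hence $w\in B$ if and only if $w_{|n}\in B$.

(1) The automaton first rejects if $|w|>2n$. It then simulates the small-space machine of Theorem 3, with $o$ and $r$ built into its transitions. Its state holds the configuration of that machine.

(2) The DFA holds the same configuration, including the position of the input head, together with a counter. While reading one copy of $w_{|n}$, it finds the letter under the head and simulates one move. Halting configurations are absorbing. The number of moves is at most the number of configurations, so $S(n)$ copies suffice.

(3) Fix $o$ and $r$ in the circuits of Theorem 3, combine the circuits for the $2n+1$ admissible lengths of $w$, and unfold the result into a formula. □

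In items 2 and 3, the transformation of the examples does not depend on the target. These are therefore prediction-preserving reductions in the sense of [4], with $S(n)^{O(1)}$ in place of a polynomial. Any learner for DFA or for formulas, run on the transformed examples, predicts good balls with the same error.

## 7 Conclusion

We have shown that the Monge structure of alignments removes almost all of the second logarithm in the classical bounds (see Table 1). Formulas can be encoded in the edit distance [12], and Theorem 4 comes close to a converse. Theorem 3 also gives evidence that the edit distance is easier than general directed reachability. If it were NL-hard under logspace reductions, then the exponent $2$ in Savitch's theorem could be replaced by $1+o(1)$.

**Table 1.** Bounds for strings of length at most $n$, and for good balls with centres of length at most $n$. The sign † marks the results proved here.

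| Resource | Classical bound | New bound | Lower bound |
|---|---|---|---|
| Depth, at polynomial size | $O(\log^2n)$ | $(\log n)^{1+o(1)}$ † Theo. 3 | $\Omega(\log n)$ |
| Deterministic space | $O(\log^2n)$ | $(\log n)^{1+o(1)}$ † Theo. 3 | $\Omega(\log n)$ |
| Two-way DFA for a ball | $n^{O(\log n)}$ | $n^{(\log n)^{o(1)}}$ † Theo. 4 | $\Omega(n)$ |
| Formula for a ball | $n^{O(\log n)}$ | $n^{(\log n)^{o(1)}}$ † Theo. 4 | $\Omega(n)$ |

Our circuits have polynomial size of very large degree, and our time bound for the small-space algorithm is $n^{(\log n)^{o(1)}}$. Each application of Theorem 2 loses a constant factor, so we obtain neither logarithmic space nor automata of polynomial size. The conjecture of [1] concerns automata that read their input once, and it is not addressed here. What Theorem 4 shows is that, for good balls, any exponential cost of that kind disappears when the input can be read again.
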